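# PhaseSGD: Matching Non-smooth SGD over Integer All-Reduce Takes Θ(d√k log n) Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many bits distributed Stochastic Gradient Descent (SGD) needs on high-dimensional non-smooth convex problems when the network can only add integers. The IntSGD method of Mishchenko et al. (2022) keeps the rate of SGD by adding $d$ integers in each of $k$ iterations. We propose PhaseSGD, which has the same rate under the same assumptions and adds only $O(d\sqrt k)$ integers in total when $d\ge k$. With $n$ devices, each integer has $\lceil\frac12\log_2 n\rceil+3$ bits and is allowed to overflow. We also prove that every method with this rate needs $\Omega(d\sqrt k\log n)$ bits once $d\ge\mathrm{poly}(n,k)$, even with local steps, unlimited memory and unlimited interaction. The optimal compression ratio is therefore $\Theta(\sqrt k/\log n)$.

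## 1 Introduction

Large models are trained on many devices, and much of the training time goes into exchanging gradients. This exchange is cheapest when the network adds the messages in transit, as all-reduce libraries and programmable switches do (Sapio et al., 2021). A compressor for such a network must produce messages that can be added without being decoded. We ask how much compression this restriction permits.

**Communication by integer addition.** We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where device $i$ has stochastic subgradients of the convex function $f_i$, with average variance at most $\sigma^2$. Only $f$ is assumed to be $G$-Lipschitz, and it has a minimizer $x^*$ with $\|x^*\|\le D$. In one *all-reduce of width $w$*, every device submits an integer and all devices learn the sum modulo $2^w$. This costs $w$ bits, and we call the submitted integer a *word*.

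**IntSGD.** Mishchenko et al. (2022) scale all subgradients by a common factor, round them at random and add the integers. They prove that $k$ iterations give the guarantee of uncompressed SGD,

$$\mathbb E[f(\hat x)-f(x^*)]=O\Big(\frac{GD}{\sqrt k}+\frac{\sigma D}{\sqrt{nk}}\Big).\tag{2}$$

Each iteration uses $d$ words, and the authors name the resulting bounded compression ratio as a limitation. Earlier work does not say whether it can be removed. For accuracy $\epsilon$ and $G=D=1$, the situation is as follows.

- First, several results point to a cost of $d/\epsilon^2$. It is necessary if each message encodes only the current subgradient (Mayekar & Tyagi, 2020; Acharya et al., 2021), and Menart & Nikolov (2025) prove a similar bound for minibatches. Error feedback with contractive compressors also costs $d/\epsilon^2$, which is optimal for zero-respecting methods with a worst-case compressor (Islamov et al., 2025; Yang et al., 2026).
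- Second, the cheaper methods give something up. Communication sliding uses $O(1/\epsilon)$ rounds, but it depends on the local Lipschitz constants and lacks the factor $1/\sqrt n$ in (2) (Scaman et al., 2018; Lan et al., 2020). Smoothing uses $d^{1/4}/\epsilon$ rounds (Duchi et al., 2012) or about $d^{1/3}/\epsilon^{2/3}$ rounds of queries (Carmon et al., 2023). Iosub & Levy (2026) obtain a growing compression ratio, but only for smooth losses and only on the uplink.
- Third, known lower bounds for unrestricted protocols in this accuracy range give about $d$ bits per device, up to logarithms (Tsitsiklis & Luo, 1987; Korhonen & Alistarh, 2021). The $\Omega(1/\epsilon)$ bound of Arjevani & Shamir (2015) counts rounds and needs a span assumption.

### 1.1 Contributions

Table 1 places our results among the earlier ones.

**Table 1.** Total communication per device for accuracy $\epsilon$, with $G=D=1$ and large $d$. A cross in the third column means that the entry also requires Lipschitz local functions.

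| Method | Communication | Only $f$ Lipschitz | Linear speed-up | Reference |
|---|---|---|---|---|
| IntSGD | $d/\epsilon^2$ integers | ✓ | ✓ | Mishchenko et al. (2022) |
| Error feedback | $d/\epsilon^2$ reals | ✗ | ✗ | Islamov et al. (2025) |
| Sliding | $d/\epsilon$ reals | ✗ | ✗ | Lan et al. (2020) |
| Smoothing | $d^{5/4}/\epsilon$ reals | ✓ | ✓ | Duchi et al. (2012) |
| PhaseSGD | $O(d\log n/\epsilon)$ bits | ✓ | ✓ | **Theorem 1** |
| Any integer all-reduce method | $\Omega(d\log n/\epsilon)$ bits | | | **Theorem 2** |

• **PhaseSGD.** We construct a method that attains (2) with an average of $O(\log n/\sqrt k)$ bits per coordinate and iteration, in both directions. Its word width depends only on $n$, whatever the heterogeneity of the data.

• **Lower bound.** We prove a matching bound for all methods that communicate by integer addition. It makes no assumption on spans, compressors, memory or the number of rounds.

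• **The cost of addition.** We show that the factor $\log n$ must be paid for each of the $1/\epsilon$ vectors that the devices have to agree on. Interaction cannot amortize it.

## 2 Phase Rounding and PhaseSGD

The devices share a source of randomness. If $\upsilon$ is uniform on $[0,1)$, then $\lfloor t+\upsilon\rfloor$ is the randomized rounding of $t$ used in IntSGD. We apply it to random projections and read the sum modulo $2^w$ as an angle.

### 2.1 Phase rounding

Suppose that device $i$ holds $u_i\in\mathbb R^d$, and let $u=\frac1n\sum_iu_i$. Fix a noise level $\rho>0$ and an integer $T\ge1$, and set $w=\lceil\frac12\log_2n\rceil+3$. For $m=1024T,\,2048T,\,4096T,\dots$, the devices run the following *stage* with fresh shared randomness.

1. For $l=1,\dots,m$, draw $\xi_l\sim\mathcal N(0,I_d)$ and uniform $\upsilon_{l,1},\dots,\upsilon_{l,n}\in[0,1)$. Device $i$ submits
$$\Big\lfloor\frac{2^w}{2\pi}\cdot\frac{\langle\xi_l,u_i\rangle}{n\rho\sqrt m}+\upsilon_{l,i}\Big\rfloor \bmod 2^w.$$
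From the sum $\Sigma_l$, every device computes the angle $t_l=\frac{2\pi}{2^w}\big(\Sigma_l-\sum_i(\upsilon_{l,i}-\frac12)\big)$.
2. Let $\kappa=\frac1m\sum_l\cos t_l$. If $\kappa<3/4$, go to the next stage.
3. Otherwise set $a_l=\frac{\sin t_l}{\kappa\sqrt m}$ and $a_0=(1-\sum_{l\ge1}a_l^2)^{1/2}$. Draw $\xi_0\sim\mathcal N(0,I_d)$ and return
$$\mathcal P_\rho(u):=\rho\sum_{l=0}^m a_l\xi_l.$$

The square root is real because $\frac1m\sum_l\sin^2t_l\le1-\kappa^2\le\kappa^2$. All devices obtain the same output, although none of them knows $u$.

**Lemma 1.** *For any $u_1,\dots,u_n$, we can write $\mathcal P_\rho(u)=u+\rho\xi+\delta$, where $\xi\sim\mathcal N(0,I_d)$ and*
$$\mathbb E\|\delta\|^2\le4\rho^2+\frac{\|u\|^2}{16T}.\tag{3}$$
*The expected number of words is at most $3072\,T+96\|u\|^2/\rho^2$.*

Neither bound contains $d$. A vector that is much shorter than the noise $\rho\xi$ therefore costs far fewer than $d$ words.

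### 2.2 New algorithm: PhaseSGD

In Algorithm 1, each device applies the same linear recursion to its own subgradients. A vector without the index $i$ is the average of the local vectors and is never computed. The vectors with a hat, and the query points $y^{j,s}$, are known to all devices.

> **Algorithm 1: PhaseSGD**
>
> **Params:** integer $1\le T\le\sqrt k$; $b=\lfloor k/T^2\rfloor$; $M^2=G^2+\frac{\sigma^2}{nb}$; $\lambda=\frac D{MT}$; $\bar d=\max\{d,T^2\}$; $\rho_j=\frac{D}{j\sqrt{\bar d}}$.
>
> **Init:** $v_i^0=z_i^0=\hat v^0=\hat z^0=0$.
>
> **For** epochs $j=1,\dots,T$:
>
> 1. Set $c_i^j=\frac{j-1}{j+1}v_i^{j-1}+\frac2{j+1}z_i^{j-1}$ and $\hat c^j=\frac{j-1}{j+1}\hat v^{j-1}+\frac2{j+1}\hat z^{j-1}$.
> 2. **For** $s=1,\dots,T$:
>    - set $x_i^{j,s}=c_i^j-\frac{\lambda}{T+s}\sum_{l<s}g_i^{j,l}$;
>    - compute $y^{j,s}=\hat c^j+\mathcal P_{\rho_j}(x^{j,s}-\hat c^j)$;
>    - let $g_i^{j,s}$ be the mean of $b$ stochastic subgradients of $f_i$ at $y^{j,s}$.
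> 3. Set $v_i^j=\frac1T\sum_sx_i^{j,s}$ and $z_i^j=z_i^{j-1}-\frac{\lambda j}{8T}\sum_sg_i^{j,s}$.
> 4. Compute $\hat v^j=\hat c^j+\mathcal P_{\rho_j/\sqrt T}(v^j-\hat c^j)$ and $\hat z^j=\hat z^{j-1}+\mathcal P_{\rho_1/\sqrt T}(z^j-\hat z^{j-1})$.
>
> **Output:** $\hat x=\hat v^T$.

**Relation to IntSGD and other methods.** IntSGD communicates subgradients, whereas PhaseSGD communicates only enough to sample the next query point. Hegazy et al. (2024) proposed using compression noise as smoothing noise and studied dithering that is compatible with addition. Modular quantization appears in Boufounos (2012), Bonawitz et al. (2019) and Lu & De Sa (2020), and shared Gaussian projections appear in Yue et al. (2023). The two loops follow gradient sliding (Lan, 2016). Carmon et al. (2023) also exploit the similarity of Gaussians with nearby centers, in their case to save rounds of queries.

## 3 Analysis of PhaseSGD and of Integer All-Reduce

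We work in the non-smooth setting of Mishchenko et al. (2022).

**Assumption 1.** The functions $f_i:\mathbb R^d\to\mathbb R$ are convex. Their average $f$ is $G$-Lipschitz and has a minimizer $x^*$ with $\|x^*\|\le D$. A call of device $i$ at $y$ returns a fresh independent sample $g_i(y)$ with
$$\mathbb E\,g_i(y)\in\partial f_i(y),\qquad\frac1n\sum_{i=1}^n\mathbb E\|g_i(y)-\mathbb E\,g_i(y)\|^2\le\sigma^2 .$$

**Challenges in the analysis.** By Lemma 1, a step of PhaseSGD costs about $\|x^{j,s}-\hat c^j\|^2/\rho_j^2$ words, and this can be of order $d$. We keep negative quadratic terms in the convergence proof and use them to show that the average is only of order $d/T$. Mishchenko et al. (2022) reserve a similar term to absorb their rounding error.

For the lower bound, it does not suffice to count the information in the output, since $O(d\log(1/\epsilon))$ bits describe a solution. We show that the devices must learn many vectors in sequence, each of them a sum over all $n$ devices.

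### 3.1 Upper bound: generic result

**Theorem 1.** *Under Assumption 1, PhaseSGD makes at most $k$ oracle calls per device and satisfies*
$$\mathbb E[f(\hat x)-f(x^*)]=O\Big(\frac{GD}T+\frac{\sigma D}{\sqrt{nk}}\Big).$$
*It uses $O((d+T^2)T)$ words in expectation, each of $\lceil\frac12\log_2n\rceil+3$ bits. All hidden constants are absolute.*

### 3.2 Lower bound: generic result

An *integer all-reduce method* has a shared random seed $\omega$ and runs for $k$ iterations. In each iteration, every device makes one oracle call at a point of its choice. Any number of all-reduces may occur before, between and after the iterations.

The queries and words of a device are arbitrary measurable functions of $\omega$, its own oracle answers and the earlier sums. The schedule, the widths and the output $\hat x$ are functions of $\omega$ and the sums obtained so far. Private coins can be included in $\omega$. The *cost* of the method is the largest expected total width over all problems satisfying Assumption 1.

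**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $k,T\ge1$ be integers, and let $d\ge(2nkT)^C$. For every integer all-reduce method of cost at most $dT\log_2n$, there is a problem satisfying Assumption 1, with exact subgradients, on which*
$$\mathbb P\Big(f(\hat x)-f(x^*)\ge c\,\frac{GD}T\Big)\ge\frac34 .$$

The hard problem is a Gaussian regression whose rows are split among the devices. We reveal its matrix only along queried directions, as in the query lower bounds of Braverman, Hazan et al. (2020).

The factor $\log n$ comes from Lemma 4. Its closest relatives are the bounds for the coin problem (Braverman, Garg & Woodruff, 2020; Braverman et al., 2024) and for lossy in-network averaging (Yang et al., 2017). The comparison of group sizes in its proof is inspired by the monotonicity of Fisher information (Artstein et al., 2004).

### 3.3 Explicit complexity results

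**Corollary 1.** *There are absolute constants $c',C'>0$ with the following property. Let $n\ge2$, $d\ge(2nk)^{C'}$ and*
$$C'\Big(\frac{GD}{\sqrt k}+\frac{\sigma D}{\sqrt{nk}}\Big)\le\epsilon\le c'GD .$$
*Then the least cost of an integer all-reduce method that guarantees expected error $\epsilon$ in $k$ iterations is*
$$\Theta\Big(d\log n\cdot\frac{GD}\epsilon\Big).$$

**Compression efficiency.** Suppose that $\sigma^2\le nG^2$, so that the accuracy in (2) is of order $GD/\sqrt k$. The optimal cost is then $\Theta(d\sqrt k\log n)$ bits. Single-precision SGD uses $32dk$ bits, so the optimal compression ratio is $\Theta(\sqrt k/\log n)$. For $n\le1024$, the words of PhaseSGD fit in 8 bits.

**Comparison with error feedback.** PhaseSGD stores a constant number of private vectors on each device, as error feedback does and IntSGD does not. Some private state is necessary, by the lower bounds for memoryless encoders cited in Section 1.

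## 4 Conclusion

We have characterized the communication that integer all-reduce needs on high-dimensional non-smooth convex problems. Without losing the rate of SGD, the compression ratio can grow like $\sqrt k/\log n$, and no faster.

The results are theoretical. The constants are large, and phase rounding takes $O(d+n)$ operations per word and several all-reduce rounds per step. The lower bound uses heterogeneous data and does not cover switches that requantize partial sums.

# Appendix

## A Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A.1 Proofs for PhaseSGD

#### A.1.1 Proof of Lemma 1

By scaling we may take $\rho=1$. Write $u=r\hat u$ with $r\ge0$ and $\|\hat u\|=1$, and split $\xi_l=\zeta_l\hat u+\xi_l^\perp$ with $\xi_l^\perp\perp\hat u$. Let $m_0=1024T$.

For every real $t$, the error $\lfloor t+\upsilon\rfloor-\upsilon+\frac12-t$ is uniform on $(-\frac12,\frac12]$. Hence
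$$t_l\equiv\frac{r\zeta_l}{\sqrt m}+\nu_l\pmod{2\pi},\qquad\mathbb E\nu_l=0,\qquad\mathbb E\nu_l^2=\frac{\pi^2n}{3\cdot4^w}\le\frac1{16},$$
and all the variables $\zeta_l,\nu_l,\xi_l^\perp$ are independent.

*Number of words.* Since $1-\cos t\le t^2/2$, we have $\mathbb E[1-\kappa]\le\frac12(\frac{r^2}m+\frac1{16})$. By Markov's inequality, a stage with $m\ge16r^2$ fails with probability at most $1/4$. The first such stage has size $m_*\le\max\{m_0,32r^2\}$. The expected number of words is therefore at most $m_*+\sum_{l\ge0}2^l4^{-l}m_*=3m_*$.

*Law of the output.* The final stage and the coefficients $a_l$ depend only on the variables $\zeta_l,\nu_l$ with $l\ge1$, and $\sum_{l\ge0}a_l^2=1$. Conditioning on these variables shows that
$$\xi:=\zeta_0\hat u+\sum_{l\ge0}a_l\xi_l^\perp\sim\mathcal N(0,I_d).$$
For each stage, define
$$\Delta_m:=\frac1{\sqrt m}\sum_{l=1}^m\Big(\zeta_l\sin t_l-\frac r{\sqrt m}\cos t_l\Big).$$
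In the final stage, $\sum_{l\ge1}a_l\zeta_l=r+\Delta_m/\kappa$. Thus $\delta=\big(\Delta_m/\kappa+(a_0-1)\zeta_0\big)\hat u$.

The summands of $\Delta_m$ are independent, and they have mean zero by Gaussian integration by parts. The square of each is at most $\zeta_l^2+r^2/m$, so $\mathbb E\Delta_m^2\le1+r^2/m$. Whether a stage is reached is independent of its own $\Delta_m$. The final $\Delta_m$ therefore has second moment at most
$$\sum_{m<m_*}\frac{17r^2}m+\frac{17}{16}\sum_{l\ge0}4^{-l}\le\frac{34r^2}{m_0}+\frac{17}{12},$$
where the first sum runs over stage sizes. Finally, $\zeta_0$ is centered and independent of the stages, so
$$\mathbb E\|\delta\|^2\le\frac{16}9\Big(\frac{34r^2}{m_0}+\frac{17}{12}\Big)+1\le4+\frac{r^2}{16T}.\qquad\blacksquare$$

We will use two consequences of (3):
$$\mathbb E\|\delta\|\le2\rho+\frac{\|u\|}{4\sqrt T},\qquad\mathbb E\|\mathcal P_\rho(u)-u\|^2\le10\rho^2d+\frac{\|u\|^2}8.\tag{4}$$

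The averaged vectors obey the same recursions as the local ones, and $\mathbb E\|g^{j,s}\|^2\le M^2$. Define
$$\mathcal V=\frac1T\sum_{j,s}j^2\,\mathbb E\|x^{j,s}-c^j\|^2,\quad\mathcal U=\frac1T\sum_{j,s}j^2\,\mathbb E\|x^{j,s}-\hat c^j\|^2,\quad\mathcal Z=\sum_j\mathbb E\|z^j-z^{j-1}\|^2 .$$
All second moments are finite, by (4) and induction.

**Lemma 2.** *It holds that*
$$\frac{\lambda T^2}2\,\mathbb E[f(v^T)-f(x^*)]+\frac{\mathcal V+\mathcal Z}4\le10D^2+\frac D2\sqrt{\mathcal U}.$$

#### A.1.2 Proof of Lemma 2

Let $\phi_j(x)=\mathbb Ef(x+\rho_j\xi)$ with $\xi\sim\mathcal N(0,I_d)$. This function is convex and satisfies $f\le\phi_j\le f+GD/j$. Also $\phi_j\le\phi_{j-1}$, because $\rho\mapsto\mathbb Ef(x+\rho\xi)$ is convex and even.

Put $W_j=j(j+1)/2$. Fix an epoch $j$, drop its index from $x^{j,s},y^{j,s},g^{j,s}$, and let $\bar x=(W_{j-1}v^{j-1}+jx^*)/W_j$.

Given the past, Lemma 1 gives $y^s=x^s+\rho_j\xi+\delta^s$. The subgradient inequality at $y^s$ reads
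$$f(\bar x+\rho_j\xi+\delta^s)\ge f(x^s+\rho_j\xi+\delta^s)+\langle\mathbb E[g^s\mid y^s],\bar x-x^s\rangle .$$
Since $f$ is $G$-Lipschitz, taking expectations yields
$$\mathbb E[\phi_j(x^s)-\phi_j(\bar x)]\le\mathbb E\langle g^s,x^s-c^j\rangle+\mathbb E\langle g^s,c^j-\bar x\rangle+2G\,\mathbb E\|\delta^s\|.\tag{5}$$
We average (5) over $s$ and treat the three terms in turn. Let $S_s=\sum_{l\le s}g^l$ and $\bar g=S_T/T$.

For the first term,
$$\langle g^s,x^s-c^j\rangle=-\frac\lambda{2(T+s)}\big(\|S_s\|^2-\|S_{s-1}\|^2-\|g^s\|^2\big).$$
Summation by parts gives
$$\sum_{s=1}^T\frac{\|S_s\|^2-\|S_{s-1}\|^2}{T+s}\ge\frac{\|S_T\|^2}{2T}+\sum_{s=1}^T\frac{\|S_{s-1}\|^2}{(T+s)^2}.$$
Therefore
$$\frac1T\sum_s\mathbb E\langle g^s,x^s-c^j\rangle\le\frac{\lambda M^2}{2T}-\frac\lambda4\mathbb E\|\bar g\|^2-\frac1{2\lambda T}\sum_s\mathbb E\|x^s-c^j\|^2.\tag{6}$$

For the second term, $W_j(c^j-\bar x)=j(z^{j-1}-x^*)$ and $z^j-z^{j-1}=-\lambda j\bar g/8$. Hence
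$$W_j\langle\bar g,c^j-\bar x\rangle=\frac4\lambda\big(\|z^{j-1}-x^*\|^2-\|z^j-x^*\|^2+\|z^j-z^{j-1}\|^2\big).\tag{7}$$
Note that $\frac\lambda4W_j\|\bar g\|^2\ge\frac8\lambda\|z^j-z^{j-1}\|^2$.

For the third term, we use $W_j\le j^2$, $\bar d\ge T^2$, (4) and the Cauchy–Schwarz inequality:
$$\sum_j\frac{2GW_j}T\sum_s\mathbb E\|\delta^{j,s}\|\le\frac{4GDT^2}{\sqrt{\bar d}}+\frac G{2\sqrt T}\sqrt{T^3\,\mathcal U}\le4GDT+\frac{GT}2\sqrt{\mathcal U}.\tag{8}$$

Let $\Phi_j=W_j\,\mathbb E[\phi_j(v^j)-f(x^*)]$ and $\Phi_0=0$. By the properties of $\phi_j$, the average of the left side of (5), multiplied by $W_j$, is at least $\Phi_j-\Phi_{j-1}-GD$. Summing over $j$ and using (6)–(8), we obtain
$$\Phi_T+\frac{\mathcal V}{4\lambda}+\frac{4\mathcal Z}\lambda\le5GDT+\frac{4D^2}\lambda+\frac{\lambda M^2T^2}2+\frac{GT}2\sqrt{\mathcal U}.$$
Multiply by $\lambda=D/(MT)$, and use $G\le M$ and $f\le\phi_T$. $\blacksquare$

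Next we control the errors of the public estimates,
$$\mathcal E_v=\sum_jj^2\,\mathbb E\|\hat v^j-v^j\|^2,\qquad\mathcal E_z=\sum_j\mathbb E\|\hat z^j-z^j\|^2 .$$

**Lemma 3.** *It holds that $\mathcal U+\mathcal E_v+\mathcal E_z=O(D^2+\mathcal V+\mathcal Z)$.*

#### A.1.3 Proof of Lemma 3

Apply (4) to step 4 of the algorithm. Using $\|v^j-\hat c^j\|^2\le\frac1T\sum_s\|x^{j,s}-\hat c^j\|^2$, we get
$$\mathcal E_v\le10D^2+\frac{\mathcal U}8,\qquad\mathcal E_z\le10D^2+\frac{\mathcal Z+\mathcal E_z}4 .$$
The second inequality bounds $\mathcal E_z$. Step 1 gives
$$j\|c^j-\hat c^j\|\le(j-1)\|v^{j-1}-\hat v^{j-1}\|+2\|z^{j-1}-\hat z^{j-1}\|.$$
It follows that
$$\mathcal U\le2\mathcal V+4\mathcal E_v+16\mathcal E_z\le2\mathcal V+40D^2+\frac{\mathcal U}2+16\mathcal E_z.$$
This bounds $\mathcal U$, and then $\mathcal E_v$. $\blacksquare$

#### A.1.4 Proof of Theorem 1

Lemmas 2 and 3 give $\mathcal V+\mathcal Z=O\big(D^2+D\sqrt{\mathcal V+\mathcal Z}\big)$. Hence $\mathcal V,\mathcal Z,\mathcal U,\mathcal E_v,\mathcal E_z$ are all $O(D^2)$.

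Lemma 2 now shows that $\mathbb E[f(v^T)-f(x^*)]=O(MD/T)$. Replacing $v^T$ by $\hat v^T$ adds at most $G\sqrt{\mathcal E_v}/T$. Since $b\ge k/(2T^2)$, we have $M/T\le G/T+\sigma\sqrt{2/(nk)}$. This proves the rate, and each device makes $bT^2\le k$ calls.

Phase rounding is called $T^2+2T$ times. By Lemma 1, the expected number of words is at most
$$3072\,T(T^2+2T)+\frac{96\,\bar d\,T}{D^2}\big(2\,\mathcal U+2\mathcal Z+2\mathcal E_z\big)=O(\bar d\,T).\qquad\blacksquare$$

### A.2 Proofs for the lower bound

We first bound what a sequence of all-reduces reveals about a sum of Gaussian matrices.

Let the devices hold independent inputs $X_1,\dots,X_n$, independent of $\omega$. Suppose that $X_i$ contains a matrix $\Gamma_i\in\mathbb R^{d\times N}$ with i.i.d. $\mathcal N(0,1/d)$ entries. Let $\Pi$ be the list of sums produced by an all-reduce protocol. Let $K_1,\dots,K_n\in\mathbb R^{N\times d}$ be functions of $(\omega,\Pi)$ with $\|K_i\|\le1$. For $S\subseteq[n]$, define
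$$Z_S=\sum_{i\in S}\Gamma_iK_i,\qquad Y_S=\mathbb E[Z_S\mid\omega,\Pi,X_{S^c}].$$

**Lemma 4.** *If $n\ge2$ and the total width never exceeds $B$, then*
$$\frac1{n^2}\sum_{i=1}^n\mathbb E\|Y_{[n]\setminus\{i\}}\|_F^2\le\frac{2B}{d\log_2n}+\frac{nN^{3/2}}{\sqrt d}.$$

#### A.2.1 Proof of Lemma 4

Condition on $\omega$. Then $\Pi$ takes at most $2^B$ values. Put $\psi(S)=\mathbb E\|Y_S\|_F^2$ and $h(S)=H(\Pi\mid X_{S^c})$, with entropy measured in nats. Let $\psi_m$ and $h_m$ be their averages over all sets of size $m$.

*Step 1: each group size costs entropy.* A distribution with mean $\mu$ has relative entropy at least $d\|\mu\|^2/2$ with respect to $\mathcal N(0,I/d)$. So for $i\in S$,
$$\frac d2\,\mathbb E\big\|\mathbb E[\Gamma_i\mid\Pi,X_{S^c}]\big\|_F^2\le I(X_i;\Pi\mid X_{S^c})=h(S)-h(S\setminus\{i\}).$$
Since $Y_S=\sum_{i\in S}\mathbb E[\Gamma_i\mid\Pi,X_{S^c}]K_i$, the Cauchy–Schwarz inequality gives $\psi_m\le\frac{2m^2}d(h_m-h_{m-1})$. Hence
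$$\sum_{m=1}^n\frac{\psi_m}{m^2}\le\frac{2B\ln2}d.\tag{9}$$

*Step 2: $\psi$ is nearly subadditive.* Let $S,S'$ be disjoint, and condition on the inputs outside $S\cup S'$. Let $\Pi^*$ consist of $\Pi$ and, for every all-reduce, the partial sums over $S$ and over $S'$.

A word depends only on its sender's input and on earlier sums. So the inputs $(X_S,X_{S'})$ that produce a given value of $\Pi^*$ form a product set. Thus $X_S$ and $X_{S'}$ are independent given $\Pi^*$.

Moreover, $(\Pi,X_{S'})$ determines $\Pi^*$, because the partial sums over $S$ can be recovered by subtraction. This is where we use that the network only adds. It follows that
$$Y_S=\mathbb E[Z_S\mid\Pi^*,X_{S'}]=\mathbb E[Z_S\mid\Pi^*],$$
and likewise for $S'$. Consequently $Y_{S\cup S'}=\mathbb E[Y_S+Y_{S'}\mid\Pi]$ and $\mathbb E\langle Y_S,Y_{S'}\rangle=\mathbb E\langle Z_S,Z_{S'}\rangle$.

For $i\ne j$, we have
$$\mathbb E|\langle\Gamma_iK_i,\Gamma_jK_j\rangle|\le\sqrt N\,\mathbb E\|\Gamma_i^\top\Gamma_j\|_F\le\nu:=N^{3/2}/\sqrt d .$$
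Jensen's inequality now gives $\psi(S\cup S')\le\psi(S)+\psi(S')+2\nu|S||S'|$. Therefore the sequence $a_m=\psi_m-\nu m^2$ is subadditive.

*Step 3: comparing the sizes.* We claim that every subadditive sequence $a_1,\dots,a_\ell$ satisfies
$$\sum_{m=1}^\ell\frac{a_m}{m^2}\ge\frac{a_\ell}\ell\sum_{m=1}^\ell\frac1m.\tag{10}$$
After subtracting a linear sequence, we may assume $a_\ell=0$. Let $s_j=a_1+\dots+a_j$. For $1\le j<\ell$,
$$2s_j=\sum_{m=1}^j(a_m+a_{j+1-m})\ge ja_{j+1}.$$
This gives both $s_\ell=s_{\ell-1}\ge0$ and $s_{j+1}\le(1+2/j)s_j$. By downward induction, all $s_j$ are nonnegative. Summation by parts then proves (10).

Take $\ell=n-1$, so that the harmonic sum is at least $\ln n$. Then (9) and (10) give
$$\frac{\psi_{n-1}}{n-1}\le\frac{2B}{d\log_2n}+n\nu.$$
The left side of the lemma equals $\psi_{n-1}/n$. $\blacksquare$

The next lemma converts a bound on a Frobenius norm into a bound on the length of a chain.

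**Lemma 5.** *Let $R_1,R_2$ be square matrices such that every sufficiently long product of them vanishes, and let $\|R_2\|\le3/4$. Then, for all $j\ge0$,*
$$\|(R_1+R_2)^j\|\le12\,(6/7)^j\exp\big(88\|R_1\|_F^2\big).$$

#### A.2.2 Proof of Lemma 5

We first recall an inequality of Gil' (2003), with its proof. A nilpotent complex matrix $R$ is strictly lower triangular in some orthonormal basis. Let $b_t$ be the norm of its row $t$ in this basis. For any vector $v$, we have $|(Rv)_t|^2\le b_t^2\sum_{s<t}|v_s|^2$. Iterating gives
$$\|R^j\|^2\le\sum_{t_1<\dots<t_j}b_{t_1}^2\cdots b_{t_j}^2\le\frac{\|R\|_F^{2j}}{j!}.$$
By the Cauchy–Schwarz inequality,
$$\|(I-R)^{-1}\|\le\Big(\sum_{j\ge0}2^{-j}\Big)^{1/2}\Big(\sum_{j\ge0}\frac{(2\|R\|_F^2)^j}{j!}\Big)^{1/2}=\sqrt2\exp\big(\|R\|_F^2\big).$$

Now let $|z|=7/6$, so that $\|(I-zR_2)^{-1}\|\le8$. The matrix $R=zR_1(I-zR_2)^{-1}$ is nilpotent, and $\|R\|_F^2\le88\|R_1\|_F^2$. Since $I-z(R_1+R_2)=(I-R)(I-zR_2)$, the polynomial $\sum_jz^j(R_1+R_2)^j$ has norm at most $8\sqrt2\exp(88\|R_1\|_F^2)$ on this circle. Cauchy's estimate for its coefficients completes the proof. $\blacksquare$

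#### A.2.3 Proof of Theorem 2

By rescaling, we may take $G=4$ and $D=2$. Let $L=C_1T$, where $C_1$ is a large even absolute constant. The constant $C$ is chosen after $C_1$. Put $N=k+1$.

We call a random matrix *negligible* if, for every fixed $s\ge1$, its norm is $O_s\big((nN)^{O(1)}d^{-1/4}\big)$ in $L^s$. We write $X\approx Y$ if $X-Y$ is negligible. For large $C$, each negligible matrix below has norm at most $L^{-2}$ with probability at least $0.999$.

**Step 1: the problem.** Let $p=\lfloor(1-1/L)d/n\rfloor$ and $\theta=\sqrt{np/d}$, so that $1-2/L\le\theta^2\le1-1/L$. Let $A_1,\dots,A_n\in\mathbb R^{p\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries. With $x_1=\langle e_1,x\rangle$, define
$$f_i(x)=\sqrt n\,\|A_ix\|+|x_1-L^{-1/2}|.$$
Then
$$f(x)=r(x)+|x_1-L^{-1/2}|,\qquad r(x):=\frac1{\sqrt n}\sum_i\|A_ix\|.$$
The oracle of device $i$ returns $\sqrt n\,A_i^\top A_ix/\|A_ix\|+\operatorname{sign}(x_1-L^{-1/2})e_1$, with the convention $0/0=0$.

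Let $A$ be the stacked $np\times d$ matrix, and let $P$ be the projection onto its kernel. We have $\|A\|\le3$ except with probability $\exp(-d/2)$. The variable $\|Pe_1\|^2$ has a beta distribution with mean at least $1/L$ and variance at most $1/d$. So with probability at least $0.99$, both $\|A\|\le3$ and $\|Pe_1\|^2\ge1/(4L)$ hold. We call such a problem *valid*.

A valid problem satisfies Assumption 1. Indeed, the seminorm $r$ obeys $r(x)\le\|Ax\|$, so $f$ is $4$-Lipschitz. The point $x^*=L^{-1/2}Pe_1/\|Pe_1\|^2$ has $f(x^*)=0$ and $\|x^*\|\le2$.

We truncate the method when it is about to exceed $10dT\log_2n$ bits. From then on it sends nothing, and all its queries and its output are $0$. On each valid problem, this changes the run with probability at most $0.1$. Steps 2–5 concern the truncated method.

**Step 2: revealing the matrices.** Regard $\hat x$ as query number $N$ of every device. Let $q_{i,1},\dots,q_{i,N}$ be the Gram–Schmidt orthonormalization of the queries of device $i$. If a query adds no new direction, choose the next unit vector by a fixed rule.

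At time $t$, reveal $A_iq_{i,t}$. Write its component orthogonal to $u_{i,1},\dots,u_{i,t-1}$ as $\beta_{i,t}u_{i,t}$, where $\beta_{i,t}>0$ and $\|u_{i,t}\|=1$. Then reveal $A_i^\top u_{i,t}$. The revealed vectors determine the oracle's answer, because $A_i$ maps the span of $q_{i,1},\dots,q_{i,t}$ into the span of $u_{i,1},\dots,u_{i,t}$.

Each new direction is a function of $\omega$ and of what has already been revealed. By rotation invariance and induction, the unrevealed blocks of the $A_i$ remain independent Gaussian matrices. We may therefore generate the run from independent vectors $\eta_{i,t}\sim\mathcal N(0,I_p/d)$ and $\gamma_{i,t}\sim\mathcal N(0,I_d/d)$ through
$$\beta_{i,t}u_{i,t}=\Big(I-\sum_{s<t}u_{i,s}u_{i,s}^\top\Big)\eta_{i,t},\qquad A_i^\top u_{i,t}=\beta_{i,t}q_{i,t}+\Big(I-\sum_{s\le t}q_{i,s}q_{i,s}^\top\Big)\gamma_{i,t}.\tag{11}$$
The remaining blocks are sampled at the end.

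Device $i$ can simulate its oracle from $X_i=(\eta_{i,t},\gamma_{i,t})_{t\le N}$. The run is thus an all-reduce protocol with independent inputs $X_i$. Let $Q_i,U_i,\Gamma_i$ be the matrices with columns $q_{i,t},u_{i,t},\gamma_{i,t}$.

**Step 3: the chain operator.** Let $V_t$ be the span of $e_1$ and of all $q_{j,s}$ with $j\le n$ and $s\le t$. This space is independent of $\gamma_{i,t}$ and has dimension at most $nN+1$. Let $\tilde\gamma_{i,t}$ be the projection of $\gamma_{i,t}$ onto $V_t^\perp$. Collect these vectors in $\tilde\Gamma_i$, and let $\tilde\Gamma=[\tilde\Gamma_1,\dots,\tilde\Gamma_n]$.

We have $d\beta_{i,t}^2\sim\chi^2_{p-t+1}$. Gaussian moment bounds and (11) therefore give
$$\tilde\Gamma_i\approx\Gamma_i,\qquad\tilde\Gamma^\top\tilde\Gamma\approx I,\qquad A_i^\top U_i\approx\frac\theta{\sqrt n}Q_i+\tilde\Gamma_i.\tag{12}$$
Define
$$F_i=\tilde\Gamma_iQ_i^\top,\qquad F=\frac1{\sqrt n}\sum_iF_i.$$
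Since $\|[Q_1,\dots,Q_n]\|\le\sqrt n$, we have $\|F\|\le\|\tilde\Gamma\|$. The range of $F$ is orthogonal to $e_1$. Each $F_i$ maps $\mathbb R^d$ into $V_1^\perp$, maps $V_t^\perp$ into $V_{t+1}^\perp$ for $t<N$, and vanishes on $V_N^\perp$. So every product of $N+1$ of the $F_i$ is zero.

The vector $n^{-1/2}\sum_iQ_iU_i^\top A_i\hat x$ has norm at most $r(\hat x)$. Also, $Q_iQ_i^\top\hat x=\hat x$ for every $i$. By (12), there is a negligible matrix $\Xi$ such that
$$\|(\theta I+F^\top)\hat x\|\le r(\hat x)+\|\Xi\|\,\|\hat x\|.\tag{13}$$

Split $F^2=R_1+R_2$, where
$$R_1=\frac1n\sum_i\tilde\Gamma_iE_i,\qquad E_i=Q_i^\top\sum_{j\ne i}\tilde\Gamma_jQ_j^\top,\qquad R_2=\frac1n\sum_i\tilde\Gamma_i(Q_i^\top\tilde\Gamma_i)Q_i^\top .$$
The matrix $R_1$ accounts for progress made by communication, and $R_2$ for progress made by local steps. They satisfy
$$\|R_1\|_F^2\le\frac{\|\tilde\Gamma\|^2}{n^2}\sum_i\|E_i\|_F^2,\qquad\|R_2\|\le\frac{\|\tilde\Gamma\|^2}{\sqrt n}.\tag{14}$$

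**Step 4: few bits make $R_1$ small.** For the analysis only, we extend the protocol. Draw $\lceil\sqrt d\rceil$ fresh shared Gaussian directions. Each device announces the signs of their inner products with its $2N$ vectors $q_{i,t},\gamma_{i,t}$. An announcement is an all-reduce of width one in which the other devices submit zero. This adds at most $d$ bits, so the extended list $\Pi$ has total width at most $11dT\log_2n$.

Two vectors at angle $\alpha$ receive different signs with probability $\alpha/\pi$, and $\|\gamma_{i,t}\|\approx1$. By Hoeffding's inequality, every inner product among the announced vectors differs negligibly from a function of $\Pi$. Conditional expectation does not increase $L^s$ norms, and $Q_i$ is a function of $(\omega,\Pi,X_i)$. Hence, for $j\ne i$,
$$Q_i^\top\tilde\Gamma_j\approx Q_i^\top\Gamma_j\approx Q_i^\top\,\mathbb E[\Gamma_j\mid\omega,\Pi,X_i].\tag{15}$$

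Next, use further shared randomness to draw $(Q_1',\dots,Q_n')$ from the conditional law of $(Q_1,\dots,Q_n)$ given $(\omega,\Pi)$. The two families have the same joint law with $\Pi$, so
$$Q_j^\top Q_l\approx Q_j'^\top Q_l'.\tag{16}$$
Include the further randomness in $\omega$, and set $K_j=Q_j'^\top$ in Lemma 4.

The quantity
$$\|E_i\|_F^2=\sum_{j,l\ne i}\operatorname{tr}\big[(Q_i^\top\tilde\Gamma_j)(Q_j^\top Q_l)(Q_i^\top\tilde\Gamma_l)^\top\big]$$
is a cubic polynomial in the left sides of (15) and (16), whose entries have bounded moments. By Hölder's inequality, substituting the right sides changes it negligibly. The substitution produces $\|Q_i^\top Y_{[n]\setminus\{i\}}\|_F^2$, which is at most $\|Y_{[n]\setminus\{i\}}\|_F^2$. For large $C$, Lemma 4 therefore gives
$$\frac1{n^2}\sum_i\mathbb E\|E_i\|_F^2\le22T+1\le23T .$$

We now combine Markov's inequality with (12) and (14). With probability at least $0.88$, the problem is valid and
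$$\|\tilde\Gamma\|^2\le1+\frac1L,\qquad\|\Xi\|\le\frac1{L^2},\qquad\|R_2\|\le\frac34,\qquad\|R_1\|_F^2\le460T.\tag{17}$$

**Step 5: a short chain forces a large error.** Assume (17), and let $J=-F/\theta$. Then $\|J\|^2\le1+4/L$ and $\theta^{-L}\le3$. If $C_1$ is large enough, Lemma 5 gives
$$\|J^L\|\le36\,(6/7)^{L/2}\exp(88\cdot460\,T)\le\frac12 .$$

Let $s_l=\sum_{j<l}J^je_1$, so that $s_l=e_1+Js_{l-1}$. Since $e_1$ is orthogonal to the range of $J$,
$$\|s_l\|^2\le1+(1+4/L)\|s_{l-1}\|^2.$$
Hence $\|s_L\|^2\le\exp(4)L$. The identity
$$(\theta I+F)^{-1}=\theta^{-1}(I-J^L)^{-1}\sum_{j<L}J^j$$
then yields
$$\|(\theta I+F)^{-1}\|\le30L,\qquad\|(\theta I+F)^{-1}e_1\|\le30\sqrt L .$$

The first bound gives $\|\Xi\|\|\hat x\|\le\frac{30}L\|(\theta I+F^\top)\hat x\|$. For $L\ge60$, inequality (13) therefore implies $\|(\theta I+F^\top)\hat x\|\le2r(\hat x)$. The second bound gives
$$|\hat x_1|=\big|\big\langle(\theta I+F)^{-1}e_1,\,(\theta I+F^\top)\hat x\big\rangle\big|\le60\sqrt L\,r(\hat x).$$
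It follows that
$$L^{-1/2}\le|\hat x_1-L^{-1/2}|+|\hat x_1|\le60\sqrt L\,f(\hat x),$$
that is, $f(\hat x)-f(x^*)\ge1/(60L)$.

By averaging, there is a valid problem on which the truncated method has this error with probability at least $0.88$. On that problem, the original method has this error with probability at least $0.78$. $\blacksquare$

### A.3 Proof of Corollary 1

Let $C_0\ge1$ be the constant in the rate of Theorem 1, and take $T=\lceil2C_0GD/\epsilon\rceil$. For large $C'$, we have $T^2\le k\le d$, and the expected error of PhaseSGD is at most $\epsilon$. Its cost is $O(dT\log n)$.

Conversely, take $T=\lfloor cGD/(2\epsilon)\rfloor$, with $c$ from Theorem 2. For small $c'$ and large $C'$, we have $1\le T\le k$ and $d\ge(2nkT)^C$. Every method of cost at most $dT\log_2n$ then has expected error at least $\frac34\cdot2\epsilon>\epsilon$ on some problem. $\blacksquare$
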